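# Near-Optimal Trajectory Representation through Online Dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A pathlet dictionary represents each trajectory on a road network as a concatenation of a few shared subpaths. Existing methods learn it from a fixed batch and guarantee nothing about trajectories seen later. In this paper the dictionary is learned online: trajectories arrive in an arbitrary order, and each must be reconstructed exactly before the next is seen. For trajectories of at most $L$ distinct edges, we give a near-linear time algorithm whose expected cost is within a factor $O(\log L\,(\log\log L)^6)$ of the best dictionary chosen in hindsight. The factor does not depend on the map, the number of trajectories, or the trade-off parameter. We show that every online algorithm loses a factor $\Omega(\log L/\log\log L)$. Under the Unique Games Conjecture, a factor $(\log L)^{1-o(1)}$ is hard to beat even when the whole dataset is known in advance. Thus the online and batch problems have the same threshold, $(\log L)^{1\pm o(1)}$.

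## 1 Introduction

GPS traces matched to a road map repeat the same stretches of road many times. A *pathlet dictionary* exploits this regularity. It is a set of subpaths from which every trajectory can be assembled end to end, so that a trajectory becomes a sparse vector whose coordinates can be drawn on a map. The cost of a dictionary is its size plus $\lambda$ times the total number of pathlets used.

Chen et al. [2] introduced this objective and optimized a surrogate by dynamic programming. Tang, Peng and Li [1] rounded a convex relaxation and stated a ratio $O((1+1/\lambda)\log|T|)$ for a dataset $T$, with pathlets allowed to overlap. Related problems have been studied for strings. For example, Hermelin et al. [3] considered minimum substring covers, and Bastan et al. [4] obtained a bicriteria ratio $O(\sqrt L\log n)$ for tokenizing binary strings of total length $n$. With a strict vocabulary budget, tokenization is hard to approximate within $n^{1-\varepsilon}$ [4–6].

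However, two basic questions remain. First, storing every trajectory whole already has ratio $1+1/\lambda$, so the bound in [1] does not show that compact dictionaries can be found. Second, a dictionary is meant for future traffic. The test cover ratios in [1] are 93.6% and 95.4%, and no bound is given for repairing the dictionary as new trajectories arrive.

In this paper, one online algorithm answers both questions. It reads the data once, never revises a representation, and has ratio $(\log L)^{1+o(1)}$. It also yields a guarantee on unseen trajectories. Two lower bounds, one online and one for batch algorithms, show that the exponent is optimal.

Several ingredients are borrowed. Candidate pathlets come from a random hierarchy, as in skip lists [9], locally consistent parsing [10] and the hopset algorithm of Gupta, Kosowski and Viennot [11]. Updates are triggered by Meyerson's coin flips [7]. Together these give only $O(\log^2L)$: an optimal pathlet breaks into about $\log L$ candidates, and finding each requires guessing one of $\log L$ levels. The new ingredient is a predictor of the next missing level, with an amortized analysis that holds however unrelated trajectories interfere with it.

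## 2 Preliminary

**Terminology.** The road map is a directed graph $G=(V,E)$, possibly with parallel edges. A trajectory is a nonempty path of at most $L$ edges, where $L\ge16$ is known. As in the binary matrix model of [1], no edge occurs twice in one trajectory. A dictionary $P$ is a set of paths, called pathlets. The representation cost $rc(t,P)$ is the least number of pathlets whose concatenation is $t$, or $\infty$ if there is no such concatenation.

**Problem definition.** For a sequence $T$ of trajectories, let

$$C(P)=|P|+\lambda\sum_{t\in T}rc(t,P),\qquad \mathrm{OPT}=\min_P C(P).$$

A batch algorithm sees all of $T$. An online algorithm starts with $P=\emptyset$. When a trajectory arrives, it may add pathlets at cost 1 each, and must then output a representation at cost $\lambda$ per piece. Its total cost is $\mathrm{ALG}$. The sequence is arbitrary but independent of the algorithm's random choices.

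For $\lambda>1$, storing each trajectory has ratio at most 2, so we assume $0<\lambda\le1$.

## 3 Methodology

### 3.1 Hierarchical Candidate Pathlets

Let $\ell=\lceil\log_2L\rceil$. When an edge is first seen, it receives an independent level $\mathrm{lv}(e)\in\{0,\dots,\ell\}$ with $\Pr[\mathrm{lv}(e)\ge j]=2^{-j}$.

A *$j$-block* of a trajectory is a maximal nonempty subpath whose edges all have level at most $j$. It is cut into *$j$-cells*: its single edges of level exactly $j$, and its $(j-1)$-blocks. For example, if $abcdef$ has levels $0,1,0,0,1,2$, then $abcde$ is a 1-block with cells $a,b,cd,e$. Any two cells of a trajectory are nested or disjoint, and every edge is a cell. Our dictionary contains only cells.

For an edge $e$ of $t$, let $r_i$ be the first edge at or after $e$ of level at least $i$, or the end of $t$ if there is none. For $i<\ell$, the *segment* $s_i(t,e)$ runs from $r_i$ up to, but excluding, $r_{i+1}$. It is empty or consists of the last few $i$-cells of an $i$-block. It is *ready* if all those cells are in $P$. Empty segments are ready.

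As in a Fenwick tree [12], let $w(b)$ be the largest power of two dividing $b$. For $1\le b\le\ell$ and $b-w(b)\le i\le b$, define the *key*

$$K_{i,b}(t,e)=(b;\ s_{b-1},s_{b-2},\dots,s_i).$$

The parent of $K_{i,b}$ is $K_{i+1,b}$, and $K_{b,b}$ is a root. Thus keys form tries, in the spirit of Lempel–Ziv coding [13]. Each key has a counter $N(K)$, shared by all trajectories. It is $\infty$ for roots and initially 0 otherwise.

Put $W=\sum_{b\le\ell}w(b)=O(\ell\log\ell)$, $\eta=\sum_{D\le\ell}1/D$, and $\kappa=\lceil\log_2(4\ell(\ell+1)W)\rceil$.

### 3.2 Online Pathlet Dictionary Learning

Algorithm 1 scans a trajectory and calls Algorithm 2 at a rate proportional to the cost it incurs.

**Algorithm 1: Encode$(t)$**

1. Let $e$ be the first edge of $t$.
2. If $P$ has a cell of $t$ containing $e$, let $c$ be the largest one, and call Learn$(t,e)$ with probability $\lambda$. Otherwise call Learn$(t,e)$, add the single edge $e$ to $P$, and let $c=e$.
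3. If an edge of $t$ follows $c$, make it $e$ and return to line 2.
4. Output the maximal cells of $t$ that belong to $P$.

**Algorithm 2: Learn$(t,e)$.** All tests use the values of $P$ and $N$ at the start of the call.

1. Draw $j_0$ uniformly from $\{0,\dots,\ell\}$. If $j_0\ge\mathrm{lv}(e)$, add the $j_0$-cell containing $e$ to $P$.
2. Independently draw $b\in\{1,\dots,\ell\}$ with probability $w(b)/W$, a uniform $\theta\in\{1,2,4,\dots,2^\kappa\}$, and $D\in\{1,\dots,\ell\}$ with probability $1/(\eta D)$.
3. Let $i$ be the least index with $N(K_{i,b}(t,e))\ge\theta$.
4. For each $j\in\{j_0,\,i-D\}$ with $j\ge\mathrm{lv}(e)$, take the $j$-block containing $e$ and add its last $j$-cell that is not in $P$, if any.
5. Increment the counter of every non-root key of $(t,e)$ whose segments are all ready.
6. Repeat lines 2–5 with $t$ read backwards, using separate counters.

Line 3 finds a level at which earlier calls branched away from the current trajectory. The algorithm then guesses that a useful cell is missing a short distance below that level.

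**Probabilistic Bound.** The main result is the following.

**Theorem 1.** *For every sequence $T$ and every dictionary $P^*$, Algorithm 1 reconstructs each trajectory exactly and satisfies*

$$\mathbb E[\mathrm{ALG}]\le O\big(\log L\,(\log\log L)^6\big)\,|P^*|+O(\log L)\,\lambda\sum_{t\in T}rc(t,P^*).$$

*It processes a trajectory $t$ in expected time $O(|t|\log L\log\log L)$.*

The proof is in Appendix A. We write $\rho=O(\log L\,(\log\log L)^6)$ for the resulting competitive ratio. The final dictionary has $C(P)\le\mathrm{ALG}$, so this is also a near-linear time $\rho$-approximation for the batch problem of [1, 2].

### 3.3 Representing New Trajectories

The standard online-to-batch argument shows that the dictionary also works after learning has stopped.

**Corollary.** *Suppose some dictionary of $k$ pathlets represents a random trajectory with finite mean cost $h$. Run Algorithm 1 on $m\ge k$ independent samples with $\lambda=k/(mh)$. Let $P$ be the dictionary just before a uniformly random arrival, and let $t$ be a fresh sample. Then*

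$$\mathbb E|P|\le2\rho k,\qquad \Pr[rc(t,P)=\infty]\le\frac{2\rho k}{m},\qquad \mathbb E\min\{rc(t,P),1/\lambda\}\le2\rho h.$$

Indeed, $\mathbb E[\mathrm{OPT}]\le2k$, so $\mathbb E|P|\le\mathbb E[\mathrm{ALG}]\le2\rho k$. An arrival $t'$ that finds the dictionary $P'$ either adds a pathlet or is encoded by $P'$. It therefore costs at least $\min\{1,\lambda\,rc(t',P')\}$. Since $t'$ is independent of $P'$, averaging gives $\mathbb E\min\{1,\lambda\,rc(t,P)\}\le2\rho k/m$, which implies the other two bounds.

Hence $O(\rho k/\varepsilon)$ samples give expected cover ratio $1-\varepsilon$, whatever the size of the map.

## 4 Performance Analysis

### 4.1 Comparison with Previous Work

| Method | Input | Reconstruction | Ratio |
|---|---|---|---|
| Store every trajectory | online | exact | $1+1/\lambda$ |
| Randomized rounding [1] | batch | overlapping | $O((1+1/\lambda)\log\lvert T\rvert)$ |
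| Binary tokenization [4] | batch | exact | $O(\sqrt L\log n)$, bicriteria |
| Algorithm 1 | online | exact | $O(\log L\,(\log\log L)^6)$ |

### 4.2 Limits of Online Learning

The first lower bound is unconditional. It adapts Fotakis's construction for online facility location [8] and is proved in Appendix B.

**Theorem 2.** *For every $L$ there is a $\lambda$ for which every online algorithm, even a randomized one with unlimited running time, has competitive ratio $\Omega(\log L/\log\log L)$.*

### 4.3 Limits of Batch Learning

The relaxation in [1] gives each subpath $p$ of each trajectory $t$ a weight $R_{p,t}\ge0$, so that every edge of $t$ is covered with total weight one. It minimizes $\sum_p\max_tR_{p,t}+\lambda\sum_{p,t}R_{p,t}$.

**Theorem 3.** *For every sufficiently large $L$, and suitable $\lambda$ depending on $L$:*

*(a) This relaxation has integrality gap $\Omega(\log L)$.*

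*(b) Under the Unique Games Conjecture [14], approximating $\mathrm{OPT}$ within $\log L/(\log\log L)^{17}$ is NP-hard under randomized reductions.*

A proof of the conjecture has been announced [15], but we keep it as a hypothesis. Appendix C proves the theorem through a problem of destroying long walks, related to those in [17, 20]. It uses Raghavendra's theorem [16], steps at many scales as in [18], and random sparsification as in [19]. The networks in Theorems 2 and 3 are planar and acyclic.

## 5 Conclusion and Future Work

This study determined the competitive ratio of online pathlet learning up to powers of $\log\log L$. Under the hypothesis of Theorem 3, seeing the whole dataset helps an efficient algorithm by at most such factors in the worst case. The results are asymptotic, and the algorithm has not been evaluated on real data. It remains open to close the $\log\log L$ gaps, to allow repeated edges within a trajectory, and to find the best ratio for fixed $\lambda$.

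## A Proof of Theorem 1

Fix a shortest representation of each trajectory by $P^*$, and discard unused pathlets. Let $k=|P^*|$ and $H=\sum_t rc(t,P^*)$.

**Step 1 of proof: the cells of a pathlet.** Let $p\in P^*$ have highest level $\tau$. For $i<\tau$, let $s_i(p)$ be the $i$-th segment of $p$ taken from its first edge. These *forward segments* tile the part of $p$ before its first edge of level $\tau$. Mirror-image *backward segments* tile the part after its last edge of level $\tau$. The remainder is the *core*.

Cut each level-$i$ segment into $i$-cells and the core into $\tau$-cells. Each resulting cell is a single edge of that level, or a stretch of lower edges flanked inside $p$ by edges of at least that level. It is therefore a cell of the same level in every trajectory containing $p$.

Let $x_i(p)$ be the number of cells of $s_i(p)$, with $x_i(p)=0$ for $i\ge\tau$. Put $x(p)=\max_ix_i(p)$. For $i<\ell$, each edge of level at least $i$ exceeds level $i$ independently with probability $1/2$. So $s_i(p)$ has at least $g$ edges of level $i$ with probability at most $2^{-g}$. It has at most two cells per such edge, and hence

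$$\mathbb E\,x_i(p)\le2,\qquad \mathbb E\,x_i(p)^2\le12,\qquad \mathbb E\,x(p)=O(\log\ell).\tag{1}$$

Let $Y$ count the edges of level $\tau$ in $p$. For $i<\ell$,

$$\mathbb E[Y\mathbf 1_{\tau=i}]=|p|\,2^{-i-1}(1-2^{-i-1})^{|p|-1}.$$

This is the probability that exactly one edge exceeds level $i$, which is at most $2\Pr[\tau=i+1]$. Also $\mathbb E[Y\mathbf 1_{\tau=\ell}]\le L2^{-\ell}\le1$. Thus $\mathbb EY\le3$. The core has at most $2Y-1$ cells, so in expectation it has at most 5 cells and $p$ has at most $4\ell+5$.

**Step 2 of proof: reduction to misses.** Call an execution of line 2 of Algorithm 1 a *move*, and let $U$ be the number of calls to Learn. At most six pathlets are added per call, counting the edge added by Algorithm 1.

The cells $c$ selected in the moves cover $t$, so the output has at most one piece per move. Each move makes a call with probability at least $\lambda$. Therefore

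$$\mathbb E[\mathrm{ALG}]\le7\,\mathbb EU.\tag{2}$$

For a move at $(t,e)$, let $p$ be the pathlet covering $e$ in the fixed representation, and let $c^*$ be its cell containing $e$. The move is a *miss* if $c^*\notin P$ when it starts.

A move that is not a miss advances past $c^*$ and makes a call with probability exactly $\lambda$. By Step 1, these moves make at most $(4\ell+5)\lambda H$ calls in expectation.

For each call at a miss we will designate a *success* event, depending on the call's own draws. Its probability $\pi$ is determined when the call starts. For any class of calls whose membership is also determined at the start, conditioning gives

$$\mathbb E[\text{number of calls in the class}]=\mathbb E\sum_{\text{successful calls in the class}}\frac1\pi.\tag{3}$$

If $c^*$ is in the core, success means $j_0=\tau$, which adds $c^*$. By (3), there are at most $5(\ell+1)k$ such calls in expectation. Forward and backward segments are symmetric, so we now treat only forward ones.

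**Step 3 of proof: what a miss reveals.** Start with $b=\tau$ and repeatedly subtract $w(b)$. This partitions $\{0,\dots,\tau-1\}$ into $O(\log\ell)$ intervals $[b-w(b),b)$. Call each resulting pair $(p,b)$ a *strand*. Its keys are

$$K_i=(b;\ s_{b-1}(p),\dots,s_i(p)),\qquad b-w(b)\le i\le b.$$

Assign a call at a miss with $e\in s_a(p)$ to the strand whose interval contains $a$. Its *target* $j$ is the largest index in that interval for which $s_j(p)$ is not ready. Since $c^*\notin P$, we have $j\ge a$. Two facts follow.

- **(F1)** $K_{i,b}(t,e)=K_i$ for $j<i\le b$. Indeed, for $a<i\le\tau$, the first edge of level at least $i$ after $e$ is the first such edge of $p$.
- **(F2)** If line 4 of Learn uses level $j$, it adds a new cell of $s_j(p)$. Indeed, $e$ and $s_j(p)$ both lie in the prefix of $p$ before its first edge of level above $j$. So $s_j(p)$ is a suffix of the $j$-block containing $e$, and it has a cell outside $P$.

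The call is *light* if $N(K_{j+1})<2^\kappa$ and *heavy* otherwise. A counter is incremented only together with all its non-root ancestors, so it never exceeds its parent's counter.

**Step 4 of proof: light calls.** For a light call, let $\theta^*$ be the least power of two exceeding $N(K_{j+1})$. Let $i^*$ be the least index with $N(K_{i^*})\ge\theta^*$, and put $D^*=i^*-j$. Then $2\le D^*\le w(b)$.

Success means that line 2 of Learn draws $(b,\theta^*,D^*)$. By (F1) and monotonicity of the counters, line 3 then finds $i^*$, so line 4 uses level $j$. We have

$$\frac1\pi=\frac{W(\kappa+1)\,\eta\,D^*}{w(b)}.\tag{4}$$

**Lemma 1.** *Suppose two light calls of one strand have the same $\theta^*$ and targets $j>j'$. Then the call with target $j'$ has $i^*\le j+1$.*

**Proof of Lemma 1.** Targets of a strand never increase, so the call with target $j'$ is the later one. It suffices to show that $N(K_{j+1})\ge\theta^*$ when it starts.

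If $\theta^*=1$, the earlier call itself increments $N(K_{j+1})$, by (F1) and the definition of its target.

Suppose $\theta^*\ge2$. At the start of the earlier call, $N(K_{j+1})\ge\theta^*/2$. At that time $N(K_{j'+1})=0$, because this key contains $s_j(p)$, which has never been ready. At the start of the later call, $N(K_{j'+1})\ge\theta^*/2$. Each of these increments, whichever trajectory caused it, also incremented the ancestor $K_{j+1}$. ∎

Fix a strand and a value of $\theta^*$. For each target $j$ that occurs, take the call with the largest $i^*$. By Lemma 1, the integer intervals $[j+2,i^*]$ are disjoint. They lie in $(b-w(b),b]$ and have $D^*-1\ge D^*/2$ elements each. So these largest values of $D^*$ sum to at most $2w(b)$.

By (F2), each target has at most $x(p)$ successful calls. Summing (4) over all $\kappa+1$ values of $\theta^*$, the strand contributes at most

$$2W(\kappa+1)^2\eta\,x(p)$$

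to the sum in (3). There are $O(\log\ell)$ strands per pathlet. By (1), the expected number of light calls is $O(k\ell\log^6\ell)$.

**Step 5 of proof: heavy calls.** Here success means $j_0=j$, so $1/\pi=\ell+1$. Charge a success to the key $K_j$. This key determines $j$ and $s_j(p)$. By (F2), it is charged at most $x_j(p)$ times, even if several strands share it.

Order all strands arbitrarily, and let each of their non-root keys be *owned* by the first strand containing it. A strand that owns a key also owns all its own longer keys. The charged keys fall into two groups.

- *The parent is a root or has a different owner.* Each strand owns at most one such key.
- *The parent has the same owner.* Each parent has at most one such child, and its final counter is at least $2^\kappa$. A call increments at most $W$ forward counters, so there are at most $WU/2^\kappa$ such keys.

Use $x\le\ell+x^2/\ell$ in the second group. The number of successful heavy calls is then at most

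$$\sum_{\text{strands }(p,b)}x(p)+\frac{\ell WU}{2^\kappa}+\frac1\ell\sum_{p}\sum_{i<\ell}x_i(p)^2.$$

By (1), (3) and the choice of $\kappa$, the expected number of heavy calls is at most $O(k\ell\log^2\ell)+\mathbb EU/4$.

**Step 6 of proof: conclusion.** Adding both directions to the bounds of Step 2 gives

$$\mathbb EU\le(4\ell+5)\lambda H+O(k\ell\log^6\ell)+\tfrac12\mathbb EU.$$

Since $U$ is at most the total length of $T$, we may rearrange. Together with (2), this proves the cost bound.

For the running time, name cells, segments and keys by hash tables indexed by the names of their parts. Naming all cells of $t$ takes expected time $O(|t|\ell)$. Each edge starts at most one move. A move touches $O(W)$ counters and the cells of the blocks containing its edge. There are $O(\ell)$ such cells in expectation, by the argument for (1) and because $t$ has at most one edge of level $\ell$ in expectation. ∎

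## B Proof of Theorem 2

**Step 1 of proof: the input.** Let $\beta$ be the largest integer with $n:=\beta^\beta\le L$. Put $\lambda=1/n$ and choose a prime $\sigma\ge n$. The network has vertices $0,\dots,n$, with $\sigma$ parallel edges between consecutive vertices. For $(a,b)\in\mathbb F_\sigma^2$, a *route* takes edge $a+bi$ at step $i$. Two routes share at most one edge.

Treat the $\sigma^2$ routes one after another. For each, start with $I_0=\{1,\dots,n\}$. In stage $i=1,\dots,\beta$, split $I_{i-1}$ into $\beta$ equal intervals and let $I_i$ be the $g_i$-th from the left, with $g_i$ uniform. Present $\beta^{i-1}$ copies of the route's prefix ending at $\max I_i$.

In hindsight, buy all $\sigma n\le\sigma^2$ edges and, for each route, the prefix ending at the single point of $I_\beta$. Stage $i$ then costs at most $\lambda\beta^{i-1}|I_i|=1/\beta$. So $\mathrm{OPT}\le3\sigma^2$.

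**Step 2 of proof: the online cost.** Fix a deterministic algorithm and a route. Call a vertex *marked* once the algorithm owns a subpath of this route that ends there and has at least two edges. Each purchase creates at most one mark over all routes.

For $i<\beta$, let $Z_i$ indicate that $I_{i-1}\setminus I_{i+1}$ is eventually marked somewhere. Then $\sum_iZ_i$ is at most twice the number of marks. Condition on the history through stage $i$.

- If $I_{i-1}$ has no mark, each copy in this stage used at least $g_i|I_i|$ single edges. The stage's representation cost is at least $g_i/\beta$.
- If $I_{i-1}$ has a mark, that mark lies in $I_{i+1}$ with probability at most $1/\beta$. So $Z_i=1$ with probability at least $1/2$.

In both cases, the stage's representation cost plus $Z_i$ has conditional mean at least $g_i/(2\beta)$. Its unconditional mean is therefore at least $1/4$.

Each route thus costs at least $(\beta-1)/8$ in expectation. By averaging, every randomized algorithm has ratio at least $(\beta-1)/24$ on some fixed input. Finally, $\beta=\Theta(\log L/\log\log L)$. ∎

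## C Proof of Theorem 3

Notation in this appendix is independent of Appendices A and B.

**Step 1 of proof: trajectories from a digraph.** Let $\Gamma$ be a digraph on a set $S$, in which each vertex $v$ has out-neighbors $v\cdot1,\dots,v\cdot\Delta$. Loops and repetitions are allowed. Fix integers $1\le k\le h$ and a real $0<\gamma\le1$. Put

$$q=\Delta+1,\qquad Q=|S|q^h,\qquad B=(h+1)(\mathrm eh\Delta/k)^k,$$

and assume

$$|S|\ge256h(q+1)q^h,\qquad \exp(\gamma h/(5q))\ge4qhB.\tag{5}$$

A *state* is a pair $(v,z)\in S\times\mathbb Z_q^h$. Each state has $hq$ *root names* and $h$ *inner names* $(d,v,z)$, for $1\le d\le h$. Let $\mathbf u_d$ denote the $d$-th unit vector.

For each root name, label the complete $q$-ary tree of depth $h$, with children indexed by $\mathbb Z_q$. The root receives that name. If a node at depth $d-1$ has a name with state $(v,z)$, then:

- its child $z_d$ inherits the name;
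- for $1\le a\le\Delta$, the name $(d,v\cdot a,z+a\mathbf u_d)$ is *born* at its child $z_d+a$.

By induction, a node at depth $d$ with state $(v,z)$ has address $z_1\dots z_d$. So an inner name is always born at the same node, and it determines all labels below that node.

The network is a chain with one *slot* for each visit in the Euler tour of the tree. A slot is two consecutive bundles of $\lceil\sqrt{h(q+1)Q}\rceil$ parallel edges, so each name can be given its own path through it. Each root name yields the trajectory that spells its labels along the tour.

Trajectories have length at most $8q^h$, and $|T|=hqQ$. By (5), $|E|\le Q$. Set $\lambda=1/(4hq^2B)$. The tour of the subtree where an inner name is born is the same subpath in all trajectories in which it is born. Call it that name's pathlet.

**Step 2 of proof: cheap solutions.** At most $B$ nodes have at most $k$ births on their root path. Suppose we choose birth nodes with disjoint subtrees so that every node outside them is of this kind. Use the corresponding pathlets, and single edges elsewhere. A trajectory then has at most $(2(q+1)+\Delta)B\le4qB$ pieces. The total representation cost is at most $Q$.

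Call $\Gamma$ *$\varepsilon$-shallow* if deleting a set $X$ of at most $\varepsilon|S|$ vertices leaves no walk on more than $k$ vertices. In that case, choose on each root path the first birth whose vertex is in $X$. This gives

$$\mathrm{OPT}\le(2+\varepsilon h)Q.\tag{6}$$

For any $\Gamma$, we can instead choose the $s$-th birth on each root path and average over $s=1,\dots,k$. Each name's pathlet gets weight at most $1/k$ in each trajectory. So the relaxation has value at most

$$(2+h/k)Q.\tag{7}$$

**Step 3 of proof: expensive instances.** Given a labeling $\phi$ of $S$, call an arc $(v,v')$ *violated* if $\phi(v')\ge\phi(v)$. Call $\Gamma$ *tangled* if every labeling by integers in $[0,h\log_2q]$ has at least $\gamma|S|$ violated arcs with distinct tails and distinct heads. We show that a tangled $\Gamma$ has

$$\mathrm{OPT}\ge\gamma hQ/(2q).\tag{8}$$

Consider a feasible dictionary $P$ with no unused pathlets and $|P|<\gamma hQ/(2q)$. If a pathlet contains a complete slot, its complete slots visit a connected set of tree nodes. Record the name it spells at the highest of these nodes. Let $Z$ be the set of recorded names, so $|Z|\le|P|$.

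If a leaf has no name of $Z$ on its root path, no piece of a representation can contain its whole slot. Hence a trajectory whose root name has state $(v,z)$ and is not in $Z$ has $rc\ge g_0(v,z)$, where $g_h=1$ and

$$g_{d-1}(v,z)=g_d(v,z)+\sum_{a:\ (d,\,v\cdot a,\,z+a\mathbf u_d)\notin Z}g_d(v\cdot a,z+a\mathbf u_d).$$

Note that $1\le g_d\le g_{d-1}\le q^h$.

Fix $d$ and a line $\Lambda$ of $\mathbb Z_q^h$ in direction $\mathbf u_d$. Apply tangledness to

$$\phi(v)=\Big\lfloor\log_2\max_{z\in\Lambda}g_d(v,z)\Big\rfloor.$$

For each resulting arc $(v,v\cdot a)$, let $z'$ attain the maximum for $v\cdot a$, and put $z=z'-a\mathbf u_d$. Then $g_d(v\cdot a,z')\ge g_d(v,z)/2$. So $g_{d-1}(v,z)\ge\frac32g_d(v,z)$ unless $(d,v\cdot a,z')\in Z$.

Over all $hq^{h-1}$ choices of $(d,\Lambda)$, the triples $(d,v,z)$ are distinct, and so are the names $(d,v\cdot a,z')$. Telescoping gives

$$\sum_{v,z}\ln g_0(v,z)\ge\big(\gamma hQ/q-|Z_{\rm inner}|\big)\ln\tfrac32.$$

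Each state has $hq$ trajectories. A root name in $Z$ removes one term, of size at most $h\ln q\le hq\ln\frac32$. The mean of $\ln rc(t,P)$ over $T$ is therefore at least

$$\big(\gamma h/q-|Z|/Q\big)\ln\tfrac32\ge\gamma h/(5q).$$

By Jensen's inequality and (5), $\lambda\sum_trc(t,P)\ge hQ$. This proves (8).

For part (a), let $\Gamma$ consist of sufficiently many disjoint loops. It is tangled with $\gamma=1$ and $q=2$. Take $h=100k$. Then (5) holds for large $k$, and (7) and (8) give a gap of at least $h/408=\Omega(\log L)$.

**Step 4 of proof: a hard labeling problem.** Fix a finite alphabet $\Sigma$ and a cost $c:\Sigma^2\to[0,1]$. An instance is a digraph whose arc weights sum to one. Its value is the least weighted cost of a labeling of its vertices.

A *basic SDP solution* has a unit vector $\mathbf v_0$ and, for each vertex $j$, pairwise orthogonal vectors $\mathbf v_{j,a}$ summing to $\mathbf v_0$. For each arc $(j,j')$, the numbers $\langle\mathbf v_{j,a},\mathbf v_{j',b}\rangle$ must form a distribution on $\Sigma^2$. The solution's cost is the weighted expected cost under these distributions.

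We use Raghavendra's theorem [16] in the following form. *Suppose some instance has value at least $s$ and an SDP solution of cost at most $s'$. Then, under the Unique Games Conjecture, for every $\delta>0$ it is NP-hard to distinguish value at most $s'+\delta$ from value at least $s-\delta$.*

Let $k$ be large, $\beta=1/\ln(\mathrm ek)$, $\alpha=1-\beta$, $m=\lceil2\pi/\beta\rceil$, and $\Sigma=\{0,\dots,k^2\}$. For tail label $a$ and head label $b$, set

$$c(a,b)=\begin{cases}1&b\ge a,\\ 1/(2m)&b<a,\ a\ge k,\\ 0&b<a<k.\end{cases}$$

The directed $m$-cycle has value at least $1/m$.

**Lemma 2.** *The directed $m$-cycle has an SDP solution of cost at most $\mathrm e/k$.*

**Proof of Lemma 2.** Let $\xi\ge1$ have the Sibuya distribution, with generating function $F(z)=1-(1-z)^\alpha$. Take $a$ uniform in $\{0,\dots,k-1\}$ and $b=(a-\xi)\bmod k$. The tail probabilities $\Pr[\xi>n]$ have generating function $(1-z)^{-\beta}$. So the expected cost is at most

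$$\Pr[\xi>a]=\frac1k\prod_{j=1}^{k-1}\Big(1+\frac\beta j\Big)\le\frac{\mathrm e}k.$$

We claim that for $|z|=1$, the point $F(z)$ lies in the convex hull of the $m$-th roots of unity. Write $1-z=2\cos\varphi\cdot\mathrm e^{\mathrm i\varphi}$ with $|\varphi|\le\pi/2$, and put $u=(1-z)^\alpha$. The weighted AM–GM inequality gives $|u|\le2\alpha\cos\varphi+\beta$. Concavity gives $\cos(\alpha\varphi)\ge\alpha\cos\varphi+\beta$. Hence

$$2\operatorname{Re}u\ge|u|^2+\beta|u|.$$

The case $u=0$ is immediate. Otherwise put $u'=u\max\{1,\beta/(2|u|)\}$. The last inequality gives $|1-u'|^2\le1-\beta^2/4\le\cos^2(\pi/m)$. So $1-u'$ lies in the polygon's inscribed disk, and $F(z)=1-u$ lies between it and the vertex 1. This proves the claim.

Let $\zeta=\mathrm e^{2\pi\mathrm i/m}$ and $\omega=\mathrm e^{2\pi\mathrm i/k}$. For each $f\in\mathbb Z_k$, choose a distribution $\mu_f$ on $\mathbb Z_m$ with $\sum_r\mu_f(r)\zeta^r=F(\omega^f)$. Necessarily $\mu_0(0)=1$. For $j\in\mathbb Z_m$ and $a<k$, define

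$$\mathbf v_{j,a}(f,r)=k^{-1}\sqrt{\mu_f(r)}\;\zeta^{rj}\omega^{fa},$$

and let $\mathbf v_{j,a}=0$ for $a\ge k$. For fixed $j$, these vectors are orthogonal and sum to the unit vector at $(0,0)$. Fourier inversion gives, for $a,b<k$,

$$\langle\mathbf v_{j+1,b},\mathbf v_{j,a}\rangle=k^{-1}\Pr[\xi\equiv a-b\ (\mathrm{mod}\ k)].$$

This is the distribution of $(a,b)$ above. Identifying $\mathbb C$ with $\mathbb R^2$ makes the vectors real. ∎

Apply Raghavendra's theorem with $\delta=1/(4k)$. It is hard to distinguish value at most $3/k$ from value at least $3/(4m)$. These cases imply, respectively:

- **Yes:** some labeling has nonzero cost only on arcs of total weight at most $6m/k$.
- **No:** every labeling violates arcs of total weight at least $1/(4m)$.

**Step 5 of proof: bounding the degree.** Delete vertices with no incident weight. By taking disjoint copies, assume that the number $n$ of vertices is large in terms of $k$. Let $d(v)$ be the in-weight plus the out-weight of $v$. Replace $v$ by $\lceil nd(v)\rceil$ copies, giving between $2n$ and $3n$ copies in all.

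Put $\nu=\lceil128m\ln|\Sigma|\rceil$ and $\Delta=320m\nu$. Build $\Gamma$ as follows.

1. Draw $\nu n$ arcs independently according to their weights. Attach each to random copies of its ends, using a single copy for a loop.
2. Delete all arcs at copies that meet more than $\Delta$ arcs.
3. Add a vertex $*$, and pad all out-degrees to $\Delta$ with arcs to $*$.

In the Yes case, copies inherit the good labeling. By Markov's inequality, with probability at least $0.9$ at most $60m\nu n/k$ drawn arcs have nonzero cost. Delete their heads and $*$. Labels strictly decrease within $\{0,\dots,k-1\}$ along every remaining arc. So $\Gamma$ is $\varepsilon$-shallow with $\varepsilon=31m\nu/k$.

In the No case, fix a labeling of the copies. Choosing a random copy of every vertex gives a labeling of the original instance, so each draw is violated with probability at least $1/(4m)$. By the Chernoff bound, fewer than $\nu n/(8m)$ draws are violated with probability at most $\exp(-\nu n/(32m))\le|\Sigma|^{-4n}$. We take a union bound over the at most $|\Sigma|^{3n}$ labelings.

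A draw meets a given copy with probability at most $1/n$. So a drawn arc is deleted with probability at most $2\nu/\Delta$, and with probability at least $0.9$ at most $\nu n/(16m)$ arcs are deleted.

Thus, with probability at least $0.8$, every labeling by $\Sigma$ violates at least $\nu n/(16m)\ge8n$ surviving drawn arcs. Greedily, at least $4n/\Delta\ge|S|/\Delta$ of them have distinct tails and distinct heads. So $\Gamma$ is tangled with $\gamma=1/\Delta$, provided $h\log_2q\le k^2$.

**Step 6 of proof: parameters.** We have $\Delta=\Theta(\log^3k)$. Take $h=\lceil k\ln^7k\rceil$. Then

$$\gamma h/(5q)=\Theta(k\log k),\qquad \ln(4qhB)=O(k\log\log k).$$

So (5) holds and $h\log_2q\le k^2$ for large $k$. The ratio between (8) and (6) is $\Theta(k/\log^9k)$.

Given $L$, choose the largest $k$ with $8q^h\le L$. Then $\log L=\Theta(k\log^7k\,\log\log k)$, and the ratio exceeds $\log L/(\log\log L)^{17}$ for large $L$. For fixed $L$ the reduction takes polynomial time. This proves part (b). ∎
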